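# The Burn-in Cost of MVP Returns When Samples Are Pooled Across Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Chen, Lee and Du proved that the optimistic model-based algorithm MVP is minimax-optimal, with no burn-in cost, in time-inhomogeneous Markov decision processes (MDPs). They left open the time-homogeneous case, in which samples from different steps are pooled. There the best regret bound for MVP has an additive term $S^2AH$, of the kind that their work removed.

We show that this term is real. We construct an MDP with a time-homogeneous kernel and a known terminal reward on which pooled MVP has regret
$$\widetilde\Omega\big(H\min\{K,\,S^2A\}\big).$$
Here $S$, $A$, $H$ and $K$ are the numbers of states, actions, steps and episodes. The horizon is quasi-polynomial in $SA$, and a polynomial horizon gives $S^{2-\varepsilon}A$ for any fixed $\varepsilon>0$. With a matching upper bound, this determines the worst-case regret of pooled MVP for every $K$, and its burn-in cost is $\widetilde\Theta(S^3A)$ episodes. The construction lets the planner store observed states in the step index and test whether they belong to its own training data. The lower bound concerns this algorithm rather than all algorithms, and it needs a reward that depends on the step.

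## 1 Introduction

A model-based learner uses its data twice: to estimate a transition kernel, and to compute the value functions to which that estimate is applied. Early analyses paid for this dependence with a term quadratic in the number of states. Zhang, Chen, Lee and Du [1] showed that the payment is unnecessary when each step has its own kernel. Their version of MVP (Monotonic Value Propagation) has regret $\widetilde O(\min\{\sqrt{SAH^3K},HK\})$, which is optimal for all $K$.

When all steps share one kernel, the natural algorithm pools its samples. This saves a factor $\sqrt H$ for large $K$. The closing section of [1] asks whether the saving can be had without a burn-in cost, and points to the dependence created by pooling as the difficulty. We show that this dependence can defeat the algorithm itself.

### 1.1 What prior art leaves open

**Minimax lower bound.** Suppose that the kernel is time-homogeneous and each episode earns at most $H$. Embedding a contextual bandit shows that every algorithm has worst-case regret
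$$\Omega\big(H\min\{K,\sqrt{SAK}\}\big),\tag{1}$$
even when the rewards are known (see [2, Section 4.1]).

**Upper bound and burn-in cost.** Zhang, Ji and Du [3] proved that pooled MVP has regret $\widetilde O(H\sqrt{SAK}+HS^2A)$ for step-independent rewards. This matches (1) only when $K\gtrsim S^3A$. A recent survey [4] still lists the removal of the burn-in cost as open.

The bonus of MVP contains no factor of $S$, so its $S^2A$ term arises in the analysis alone. To our knowledge, no example was known in which MVP pays this term, or exceeds (1) by any power of $S$.

### 1.2 Main results

Section 3 defines pooled MVP and the scale $L$ of its bonus. With the constants of [1], $L\asymp\log(SAHK/\delta)$.

**Theorem 1.** *There is a universal constant $C$ with the following property. Let $A\ge4$ be a power of two, let $0<\varepsilon\le1/2$, and suppose that*
$$S\ge L^{80},\qquad H\ge(SA)^{C/\varepsilon},\qquad K\ge SA.$$
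*Then there is an MDP with a time-homogeneous kernel and known deterministic rewards on which pooled MVP, with any tie-breaking rule, satisfies*
$$\mathbb E[\mathsf{Regret}(K)]\ \ge\ L^{-40}\,H\min\{K,\,S^{2-\varepsilon}A\}.$$
*The rewards can be chosen in either of two forms: (a) they vanish before step $H$; or (b) they all lie in $[0,1]$.*

The next theorem extends the upper bound of [3] to step-dependent rewards, by essentially the same argument.

**Theorem 2.** *On every MDP of Section 2, pooled MVP satisfies*
$$\mathbb E[\mathsf{Regret}(K)]\lesssim H\big(L\sqrt{SAK}+L^2S^2A\big).$$

Take $\varepsilon=1/\log S$ in Theorem 1, and use (1) when $K<SA$ or $S<L^{80}$. This gives the exact rate.

**Corollary 3.** *Let $A\ge4$ be a power of two, $S\ge8$ and $H\ge(SA)^{C\log S}$. Up to powers of $L$, the worst-case expected regret of pooled MVP is, for every $K\ge1$,*
$$H\min\big\{K,\ \sqrt{SAK}+S^2A\big\}.$$

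| Kernel | Worst-case regret of MVP, up to logarithms | Matches the standard lower bound for |
|---|---|---|
| Inhomogeneous [1] | $H\min\{K,\sqrt{SAHK}\}$ | all $K$ |
| Homogeneous, pooled (this work) | $H\min\{K,\sqrt{SAK}+S^2A\}$ | $K\lesssim SA$ and $K\gtrsim S^3A$ only |

Thus no sharper analysis can carry the main theorem of [1] over to pooled samples in this model. We have not optimized the powers of $L$, and the result is asymptotic.

### 1.3 Related works

**Lower-order terms.** Terms quadratic in $S$ appear in the bounds for UCBVI [5] and EULER [6], and in a recent bound for posterior sampling with pooled samples [7]. The model with a stationary kernel and known step-dependent rewards is that of Dann and Brunskill [8]. In discounted MDPs with a simulator, leave-one-out arguments show that reusing samples is harmless [9, 10].

**Lower bounds.** Simchowitz and Jamieson [11] proved a lower bound for a class of optimistic algorithms, concerning their dependence on the smallest gap. Zamir, Zurek and Chen [12] proved a burn-in lower bound for average-reward learners that do not know the bias span. Zhou, Zhang, Fazel and Du [13] ask for an $\Omega(S^{1+c}A)$ lower-order term that holds for all algorithms under step-independent rewards. Theorem 1 does not answer that question.

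**Time as memory.** The closest construction is that of Chen [2]. It encodes a context in the remaining time and improves (1), for all algorithms, by a factor $\sqrt{\log\log\log S}$. Chatterjee and Ibsen-Jensen [14] used cycles of prime length to force long periods in optimal finite-horizon strategies, and we use such cycles to read the step index. Our test of the data is a collision test in the sense of Goldreich and Ron [15]. The overfitting it causes resembles that in adaptive data analysis [16].

### 1.4 Notation

For a distribution $P$ and a vector $V$, write $PV$ for the mean and $\mathbb V(P,V)$ for the variance. A state-action pair is denoted by $z$. Expectation given the episodes before the $k$-th is $\mathbb E_k$. We omit the episode index from quantities computed by the algorithm.

## 2 Problem formulation

An episode has $H$ steps. At step $h$ the learner chooses an action at state $s_h$, forming the pair $z_h$. It receives the known reward $r_h(z_h)\ge0$ and moves to $s_{h+1}\sim P_{z_h}$. The unknown kernel $P$ does not depend on $h$. As in [1, Assumption 1], the rewards on every possible trajectory sum to at most $H$.

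Before episode $k$ the learner selects a deterministic Markov policy $\pi^k$, and
$$\mathsf{Regret}(K)=\sum_{k=1}^K\big(V_1^\star(s_1^k)-V_1^{\pi^k}(s_1^k)\big).$$
**From now on we divide all rewards and values by $H$**, so that they lie in $[0,1]$.

## 3 The algorithm: MVP with pooled samples

Let $N_z^{\mathsf{all}}$ be the number of visits to $z$, at any step, in earlier episodes. Suppose that $2^i\le N_z^{\mathsf{all}}<2^{i+1}$. The *batch* of $z$ is defined by one of two rules:

- Rule $\omega=1$, from [3], takes the first $2^i$ samples.
- Rule $\omega=2$, from [1], takes the second half of these samples, or the first sample if $i=0$.

Our results cover both. Let $N_z$ be the size of the batch and $\widehat P_z$ its empirical distribution. For an unvisited pair, $N_z=1$ and $\widehat P_z$ is arbitrary. Then $N_z$ is a power of two, and for every power of two $m\ge2$,
$$N_z\ge m\iff N_z^{\mathsf{all}}\ge\omega m.\tag{2}$$

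Before each episode, the algorithm sets $V_{H+1}=0$ and computes
$$F_z(V)=\widehat P_zV+\sqrt{\frac{\alpha\,\mathbb V(\widehat P_z,V)}{N_z}}+\frac{\beta}{N_z},$$
$$Q_h(z)=\min\{1,\ r_h(z)+F_z(V_{h+1})\},\qquad V_h(s)=\max_aQ_h(s,a).$$
The policy $\pi^k$ is greedy for $Q$.

Put $\delta'=\delta/(200SAH^2K^2)$ with $0<\delta<1$, and $\iota=\log(1/\delta')$. We allow any $\alpha,\beta\ge50\iota$ and set $L=\max\{\alpha,\beta\}$. The algorithm of [1] has $\alpha=(460/9)^2\iota$ and $\beta=(544/9)\iota$. Its bonus for reward variance vanishes here because the rewards are deterministic and known.

## 4 Key technical ideas

### 4.1 Why profiles do not survive pooling

The proof in [1] fixes the *profile*, meaning the episodes at which batches change. The value $V_{h+1}$ is then a function of samples from later steps, so it is independent of the estimate used at step $h$. After pooling, the same batch is used at all steps. The value of a state can then depend on whether that state appears in the batch.

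We turn this dependence into a trap. There are $n\asymp SA$ pairs, each of which draws a uniform symbol from $[D]=\{1,\dots,D\}$. Suppose that their batches have size $N$, somewhat smaller than $D$. The learner may take a safe action, or it may record $t$ symbols and then consider a bet. The bet charges a fee for each further draw and pays if a recorded symbol recurs.

The fee slightly exceeds the bonus. As a result, the bet looks profitable only if many recorded symbols lie in one batch.

- In the empirical model, all recorded symbols lie in the batch. The planner therefore expects to bet, and rejects the safe action.
- In reality this almost never happens. The learner walks away after about $t$ draws and collects almost no data.

The mistake repeats for about $nN/t$ episodes, and $N$ can be almost as large as $S$.

The record must survive later draws, so it cannot be kept in the state. We keep it in the digits of the step index.

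### 4.2 Our construction

#### 4.2.1 Parameters

Since $L\ge100\log H$, a large $C$ makes $L$ exceed every constant needed below. Set
$$\kappa=L^{-2},\quad\theta=L^{-3},\quad v=1-\theta,\quad g=\frac{L^{-4}}{80},\quad t=\Big\lceil\frac{1280\log(SA)}{\varepsilon\log S}\Big\rceil.$$

Let $N$ be the largest power of two not exceeding $S^{1-\varepsilon}L^{-31}$. Put $R=\lceil2LS^{\varepsilon/2}\rceil$ and $D=RN$.

Let $n$ be the largest power of two not exceeding $SA/4$. Write $n=A_0A^{d-1}$ with $A_0\in\{2,4,\dots,A\}$. Define
$$b=\frac\beta N\sum_{\ell=0}^{d-1}A^{-\ell},\qquad q=\frac{\sqrt{\alpha t}}N,\qquad\gamma=\frac{b+\theta q/4}{v}.\tag{3}$$

By Chebyshev's estimates, there are distinct primes $p_1,\dots,p_{t+1}$ in $[L^6D,2L^6D]$. Put $T_i=p_ip_{i+1}\cdots p_{t+1}$ and $H_0=2LT_1$.

These choices give $T_1\le S^{t+1}$, $H\ge S^{t+3}$ and $\alpha\ge100t$. They also give
$$t,d\le\frac L{100},\qquad N\ge L^8,\qquad RD\le\frac{9S}{L^{29}},\qquad 2H_0\le\frac{\theta H}2,\tag{4}$$
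$$\frac{10t}N\le q\le\frac L{10N},\qquad\frac\beta N\le\gamma\le\min\Big\{\frac{3\beta}{2N},\,Lq\Big\}.\tag{5}$$

#### 4.2.2 The MDP

**Final states and rewards.** There are four absorbing states: $\mathsf{dead}$, $\mathsf{quit}$, $\mathsf{safe}$ and $\mathsf{win}$. Their *payoffs* are $0$, $v$, $v+g$ and $v+\theta/2$. For each $p_i$ there is a directed cycle of $p_i$ states, along which every action advances. One state of the cycle has payoff $v$ and the others have payoff $0$. All these states are called *final*, and only final states carry rewards.

In form (a), a final state pays its payoff at step $H$. In form (b), at each step $h>2H_0$ it pays $1/(H-2H_0)$ times the payoff of the state it will lead to at step $H$. By (4), these rewards are at most $1$ in the original units.

In both forms, a trajectory earns at most the payoff of its state at step $H$. Equality holds if it enters a final state by step $2H_0$.

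**Gates.** A *gate of level $i$ with target $c$* is a chain with one state for each prime $p$ dividing $T_i$. At that state, action 1 advances with probability $1-\kappa$ and otherwise enters the cycle of length $p$. We choose the entry point so that the payoff is $v$ if the gate was entered at a step $h\equiv c\pmod p$, and $0$ otherwise. The gate *accepts* if $h\equiv c\pmod{T_i}$.

**Rooms.** A *room of scale $T$* is a single state. Action 1 leaves it. Action 2 *waits*: it stays with probability $1-1/T$ and otherwise leads to $\mathsf{dead}$.

**The main loop.**

- At the initial state $s_1$, action 1 leads to $\mathsf{safe}$ and action 2 leads to $\mathsf{root}$.
- The root starts a deterministic tree. It has $A_0$ branches, and every other node has $A$. Each path consists of $d$ *tree pairs*. The last is one of the $n$ *draw pairs*, and it leads to a uniformly random *symbol state* $j\in[D]$.
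- At a symbol, action 1 *returns* to a state $\mathsf{hub}$. Action 2 enters a binary menu, private to that symbol and of uniform depth. Its options are $\mathsf{write}(i,j)$ and $\mathsf{claim}(i,j)$ for $1\le i\le t$.
- At the hub, action 1 leads to $\mathsf{quit}$. Action 2 *pays the fee*: it leads to $\mathsf{dead}$ with probability $\gamma$ and otherwise to the root.

**Writing and claiming.** The *clock* at step $h$ is $\tau=h-d-2$, so the first symbol appears at clock $0$.

- The option $\mathsf{write}(i,j)$ passes through a gate of level $i$, a room of scale $T_i$ and a second gate of level $i$, and ends at the root. The first gate accepts when the symbol appeared at a clock $\equiv0\pmod{T_i}$. The second accepts when the next symbol is due at a clock $\equiv jT_{i+1}\pmod{T_i}$. Such targets exist because the menu, gates and tree have fixed lengths.
- The option $\mathsf{claim}(i,j)$ passes through a room of scale $T_{i+1}$ and a gate of level $i$, and ends at $\mathsf{win}$. The gate accepts when entered at a clock $\equiv jT_{i+1}+\lfloor4T_{i+1}/L^6\rfloor\pmod{T_i}$.

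All unspecified actions lead to $\mathsf{dead}$. Apart from waiting, at most $L$ steps separate consecutive symbols. The tree has at most $1+S/3$ nodes, and there are fewer than $L^7D$ other states. We add unreachable states to reach exactly $S$.

The reachable pairs other than tree pairs are called *auxiliary*. There are at most $L^7DA$ of them. An auxiliary pair $z$ has a fixed successor, except that with some probability $\lambda_z\in\{0,\kappa,\gamma,1/T_i\}$ it has an *accident*. An accident leads to a final state and earns at most $v$.

#### 4.2.3 Plans

Fix a deterministic Markov policy. An *excursion* starts outside the tree and runs until it reaches the root or the episode ends. Its *yield* is $1$ in the first case and the reward earned in the second. Let $Y_h(s)$ be its expected yield from state $s$ at step $h$.

Let $J(\tau)$ be the set of symbols $j$ such that, for some $i$, the gate of $\mathsf{claim}(i,j)$ accepts at a clock in $[\tau,\tau+T_{i+1}/2]$.

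The *plan* at symbol $j$ and clock $\tau$ is the excursion that the policy follows if no accident occurs. It has one of four types:

1. a *return*, which begins with action 1;
2. an *honest write* to register $i$, in which both gates accept and the next symbol is due at clock $\tau+jT_{i+1}$;
3. a *valid claim*, which enters a claim option when $j\in J(\tau)$;
4. a *blunder*, which is anything else.

**Lemma 4.**

*(a) $|J(\tau)|\le t$ for every $\tau$.*

*(b) A blunder at a step $h\le H_0$ has $Y_h(j)\le1-\kappa/2$.*

*(c) Consecutive honest writes from clock $0$ use strictly increasing registers. Suppose that they record the set of symbols $J$, and that the next symbol appears at clock $\tau_0$. For $\tau_0<\tau\le\tau_0+LN$, no honest write is possible and $J(\tau)=J$. Each $j\in J$ can then be claimed through an accepting gate, with probability at most $4L^{-6}$ of an accident in the room.*

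**Lemma 5.** *An episode that does not start with the safe action has regret at least $g/2$.*

Both lemmas are proved in Appendix B.

## 5 Proof of Theorem 1

The learner must estimate the auxiliary pairs too. We measure the effect of their errors by
$$Z_k=\sum_{h=1}^H\frac{\mathbf 1\{z_h\text{ is auxiliary}\}}{N_{z_h}},\qquad\zeta_k=\mathbb E_k\min\{1,Z_k\}.$$
Lemma 9 in Appendix A gives
$$\sum_{k=1}^K\mathbb E\zeta_k\le L^8DA.\tag{6}$$
Call a draw pair $x$ *ripe* if $N_x\ge N$, and put $\Gamma=80L^7$. The three lemmas below are proved in Appendix C.

**Step 1: a good event.** Let $\mathcal G_k$ be the event, determined before episode $k$, that the following conditions hold.

- **(G1)** For every auxiliary $z$ and every $V\in[0,1]^S$,
$$P_zV\le F_z(V)\le P_zV+\frac{\theta^2\lambda_z}{10}+\frac\Gamma{N_z}.$$
- **(G2)** Every ripe $x$ has $\max_j\widehat P_x(j)\le t/(64N)$. Moreover, if $J$ is the set formed by $t$ fresh uniform symbols, then with probability at least $1-1/N$ every ripe $x$ has $\widehat P_x(J)\le t/(64N)$.
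- **(G3)** Every earlier episode made at most $N/40$ draws and entered a final state by step $H_0$.

**Lemma 6.** $\mathbb P(\mathcal G_1\cap\dots\cap\mathcal G_{K+1})\ge0.9$.

**Step 2: the planner overvalues the tree until it has enough data.**

**Lemma 7.** *Suppose that $\mathcal G_k$ holds and that fewer than $2\omega nN$ draws precede episode $k$. Then $V_1(s_1)\ge v+2g$. If $\pi^k$ nevertheless takes the safe action, then $\zeta_k\ge L^{-12}$.*

**Step 3: the learner collects data slowly.** Let $M_k$ count the draws of episode $k$ from ripe pairs. We count only among the first $N$ draws, and only those whose symbol appears by step $H_0$.

**Lemma 8.** *On $\mathcal G_k$, we have $\mathbb E_kM_k\le t+3+L^{20}D\zeta_k$.*

**Step 4: combining the estimates.** Let
$$K_1=\min\Big\{K,\ \Big\lfloor\frac{nN}{40(t+3)}\Big\rfloor\Big\}.$$
Then $K_1\ge SA$ and $K_1\ge\min\{K,S^{2-\varepsilon}AL^{-33}\}$. Lemma 8, (6) and (4) give
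$$\mathbb E\sum_{k\le K_1}\mathbf 1_{\mathcal G_k}M_k\le\frac{nN}{40}+L^{28}D^2A\le\frac{nN}{20}.$$

By Markov's inequality and Lemma 6, with probability at least $0.8$ all the events $\mathcal G_k$ hold and the first $K_1$ episodes make at most $nN/2$ draws from ripe pairs. On this event, (2) and (G3) show that each draw pair receives at most $\omega N+N/40$ draws in episodes that start while it is unripe. The total number of draws is therefore less than $2\omega nN$. Hence the hypotheses of Lemma 7 hold throughout the first $K_1$ episodes with probability at least $0.8$.

By Lemma 7 and (6), the expected number of episodes in which those hypotheses hold and the safe action is taken is at most $L^{20}DA\le SA/100$. So at least $K_1/2$ episodes in expectation reject the safe action. By Lemma 5, the expected regret is at least $gK_1/4$. Multiplying by $H$ proves the theorem. ∎

## 6 Extensions

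**Larger bonuses.** Theorem 1 allows any $\alpha$ and $\beta$ between $50\iota$ and $S^{1/80}$. Throughout this range, the regret at $K=S^2A$ is at least $HS^{3/2-\varepsilon}A$. Inflating the bonus by logarithmic factors, or by a small power of $S$, does not remove the burn-in cost.

**Monotone bonuses.** Theorem 1 also holds if the sum of the two bonus terms is replaced by their maximum. For $\alpha=\beta$, this makes the Bellman update monotone. Set $q=t/N$ in (3) and make three changes to the proof:

- (G1) still follows from (7), because a maximum is at least an average.
- In (11), the empirical mean alone gives the bound.
- In (13), the term $\theta\sqrt{\alpha\widehat P_x(J)/N}$ is at most $\beta/N$ and is absorbed by the maximum.

The remaining estimates use only $10\le Nq\le L/10$ and $t/D\le q/200$.

## 7 Discussion

The burn-in-free guarantee of [1] depends on estimating each step from its own samples. When one batch serves all steps, planning can detect that batch, and MVP pays the full $S^2A$ term.

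The result has three limits. First, it is not a minimax lower bound, and the hard instance depends on $\alpha$ and $\beta$. Second, it uses the doubling schedule of MVP and a horizon that is a large power of $SA$. Third, the rewards depend on the step, if only by being paid at the end. With nonnegative step-independent rewards, $V_h^\star$ is monotone in $h$ and our gates cannot be built. An analysis of pooled MVP that removes the $S^2A$ term in that case must therefore use a property of the rewards that fails for a terminal reward.

## Appendix A. Preliminary facts

**Lemma 9.** *For any set $\mathcal Z$ of pairs,*
$$\sum_{k=1}^K\min\Big\{1,\sum_{h}\frac{\mathbf 1\{z_h^k\in\mathcal Z\}}{N_{z_h^k}}\Big\}\le L|\mathcal Z|.$$

*Proof.* We always have $N_z\ge(N_z^{\mathsf{all}}+1)/4$. If an episode visits $z$ exactly $m$ times, then
$$\min\Big\{1,\frac m{N_z}\Big\}\le4\log_2\frac{N_z^{\mathsf{all}}+m+1}{N_z^{\mathsf{all}}+1}.$$
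The sum over episodes telescopes to at most $4\log_2(KH+1)\le L$. Now sum over $z\in\mathcal Z$. ∎

**Empirical Bernstein inequality.** Take $m\ge2$ i.i.d. variables in $[0,1]$ with mean $\mu$, empirical mean $\widehat\mu$ and empirical variance $\widehat\sigma^2$. By [17, Theorem 4], with probability at least $1-\delta'$,
$$|\widehat\mu-\mu|\le\sqrt{\frac{2\widehat\sigma^2\log(4/\delta')}{m-1}}+\frac{7\log(4/\delta')}{3(m-1)}\le\sqrt{\frac{8\iota\widehat\sigma^2}m}+\frac{10\iota}m.\tag{7}$$
The last bound is trivial for $m=1$. As in [1], we generate an i.i.d. sequence of samples for each pair in advance. Each pair has at most $\log_2(2KH)\le L$ batches.

**Telescoping.** Along an episode, let
$$\Delta_h=Q_h(z_h)-r_h(z_h)-P_{z_h}V_{h+1}\le F_{z_h}(V_{h+1})-P_{z_h}V_{h+1}.$$
Since the policy is greedy, any stopping times $\sigma\le\sigma'\le H+1$ satisfy
$$V_\sigma(s_\sigma)=\mathbb E\Big[\sum_{\sigma\le h<\sigma'}\big(r_h(z_h)+\Delta_h\big)+V_{\sigma'}(s_{\sigma'})\ \Big|\ \text{history at step }\sigma\Big].\tag{8}$$

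## Appendix B. Proofs of the lemmas in Section 4

### B.1 Proof of Lemma 4

(a) For a fixed $i$, the accepting clocks of different symbols are distinct and congruent modulo $T_{i+1}$. Each $i$ therefore contributes at most one symbol.

(b) A blunder does at least one of three things:

1. it ends with an unspecified action;
2. it passes through a gate that does not accept;
3. it waits at least $T/3$ steps in a room of scale $T$.

Indeed, a dishonest write whose gates both accept overshoots by a positive multiple of $T_i$. A claim with $j\notin J(\tau)$ whose gate accepts waits at least $T_{i+1}/2-L$ steps. A plan cut off by the end of the episode waits at least $T_1$ steps.

An accident in a room yields $0$, and a plan contains at most $2(t+1)$ gate states. So the yield is $0$ with probability at least $1-2(t+1)\kappa$ times, respectively, $1$, $\kappa$ and $1-e^{-1/3}$. Each of these products is at least $\kappa/2$.

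(c) An honest write to register $i$ leaves a clock that is divisible by $T_{i+1}$ but not by $T_i$. Hence registers increase, and $\tau_0=\sum_ij_iT_{i+1}$, where $j_i=0$ for an unused register.

Since $LN\le D/2<T_{t+1}$, no clock in $(\tau_0,\tau_0+LN]$ is divisible by $T_{t+1}$. This excludes honest writes. For such a clock,
$$\tau\bmod T_i=j_iT_{i+1}+u_i,\qquad\text{where }\ 0\le u_i\le\frac{3T_{i+1}}{L^6}-L.$$
Here we used $DT_{i'+1}\le T_{i'}/L^6$ for $i'\le t$, and $D\le T_{t+1}/L^6$.

If $j_i\ne0$, the gate of $\mathsf{claim}(i,j_i)$ can therefore be reached at an accepting clock with at most $4T_{i+1}/L^6$ waiting steps. For any other symbol, the next accepting clock of register $i$ is at least $T_{i+1}$ steps away. ∎

### B.2 Proof of Lemma 5

Let $e=\max\{0,\max_hV_h^\star(\mathsf{root})-v\}$. We bound the true value of each choice at a symbol.

- Returning is worth at most $\max\{v,\,v+e-\gamma v\}$.
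- Writing is worth at most $v+(1-\kappa)e$, because it begins with a gate.
- Claiming is worth at most $v+\theta/2$. If $j\notin J(\tau)$, it is worth at most $v$. To see this, note that a plan reaching $\mathsf{win}$ then falls under case 2 or 3 above, and $1-\kappa/2<v$.

By Lemma 4(a),
$$e\le\frac{\theta t}D+\max\{e-\gamma v,\ (1-\kappa)e\}.$$
Since $\gamma v>\theta t/D$, this forces $e\le\theta t/(\kappa D)\le g/2$. The safe action earns $v+g$. ∎

## Appendix C. Proofs of the lemmas in Section 5

### C.1 Proof of Lemma 6

**(G1).** The claim is trivial for unvisited pairs. For the others, apply (7) to the accident frequency $\widehat\lambda$ of every batch. The total failure probability is at most $0.01$.

An auxiliary pair has at most two successors. So (7) bounds $|(\widehat P_z-P_z)V|$ by the bonus, simultaneously for all $V\in[0,1]^S$. This gives the lower bound in (G1), and also
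$$F_z(V)-P_zV\le2\sqrt{\frac{L\widehat\lambda}{N_z}}+\frac{2L}{N_z},\qquad\widehat\lambda\le2\lambda_z+\frac{3L}{N_z}.$$
For $0<\eta\le1$, the AM-GM inequality bounds the first right-hand side by $\eta\lambda_z+8L/(\eta N_z)$. Take $\eta=\theta^2/10$.

**(G2).** Fix a set $J$ of at most $t$ symbols and a batch of size $m\ge N$. Put $y=mt/(64N)\ge t/64$. The number of samples in $J$ is binomial with mean at most $mt/D$. It reaches $y$ with probability at most
$$(64\mathrm e/R)^y\le S^{-\varepsilon t/128}\le(SA)^{-10}.$$
A union bound over singletons and the at most $nL$ batches proves the first claim, except with probability $0.01$.

For the second claim, average over the random set $J$. Markov's inequality shows that the claim fails with probability at most $NnL(SA)^{-10}\le0.01$.

**(G3).** Between two draws, the trajectory risks an accident of probability at least $\gamma$. So an episode makes more than $N/40$ draws with probability at most $e^{-\gamma N/50}\le\delta'$. It waits more than $LT_1$ steps with probability at most $e^{-L}\le\delta'$. Outside these events it enters a final state by step $H_0$. Finally, $2K\delta'\le0.01$. ∎

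### C.2 Consequences of the good event

Throughout the rest of this appendix, fix $k$ and assume $\mathcal G_k$.

**Optimism outside the tree.** Start at a state outside the tree, choose actions in any way, and stop no later than the first visit to the root. By (G1) and backward induction, the initial value of $V$ is at least the expectation of the reward earned plus $V$ at the stopping time. The cap at $1$ does not interfere, since this expectation is at most $1$. In particular, for $h\le H_0$,
$$V_h(j)\ge V_{h+1}(\mathsf{hub})\ge\max\{v,\ (1-\gamma)V_{h+2}(\mathsf{root})\}.\tag{9}$$
The bounds that do not involve $v$ hold for all $h\le H-2$.

**Bonuses in the tree.** A tree pair other than a draw pair is deterministic. Thus $Q_h(z)=\min\{1,V_{h+1}(\text{child})+\beta/N_z\}$.

By (G3), the visit count of a tree pair is the sum of the counts of the $A^\ell$ draw pairs at or below it. If these are all ripe, (2) gives $N_z\ge A^\ell N$. So the terms $\beta/N_z$ sum to at most $b$ along any path segment whose pairs have only ripe draw pairs at or below them.

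**Lemma 10 (excursions).** *Let $Z'$ be the sum of $1/N_z$ along an excursion of $\pi^k$ from state $s$ at step $h$. Then*
$$4\Gamma\,\mathbb E\min\{1,Z'\}\ \ge\ \Big(1-\frac\theta{10}\Big)\big(1-Y_h(s)\big)-\big(1-V_h(s)\big).$$

*Proof.* Apply (8), stopping when the excursion ends or the partial sum of $Z'$ reaches $1$. The stopped sum is at most $2\min\{1,Z'\}$. If the excursion is stopped early, the reward plus the final value is at most $2$. Otherwise it is at most the yield.

The expected sum of the $\lambda_z$ is at most the probability of an accident. That probability is at most $(1-Y_h(s))/\theta$, since an accident yields at most $1-\theta$. By (G1),
$$V_h(s)\le Y_h(s)+\frac\theta{10}\big(1-Y_h(s)\big)+(2+2\Gamma)\,\mathbb E\min\{1,Z'\}.$$
Rearranging proves the lemma. ∎

At a blunder by step $H_0$, (9) and Lemma 4(b) give $1-V_h(j)\le\theta$ and $1-Y_h(j)\ge\kappa/2$. Hence $\mathbb E\min\{1,Z'\}\ge\kappa/(16\Gamma)$. Applying this at the first blunder gives
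$$\mathbb P(\text{a blunder occurs by step }H_0)\le1280L^9\,\mathbb E\min\{1,Z_k\}.\tag{10}$$
The same bound holds conditionally on the history at a stopping time, for blunders after that time.

**Lemma 11 (saturation).** *Suppose that some draw pair is unripe. At all steps $h\le H_0$, every tree node above an unripe pair has value $1$, and every symbol has value at least $1-\gamma$.*

*Proof.* An unripe pair has $N_x\le N/2$, so its bonus is at least $2\beta/N$. By (9), the value of a node above it is at least
$$\min\Big\{1,\ \frac{2\beta}N-\gamma+V_{h'}(\mathsf{root})\Big\},$$
where $h'\le h+d+2$ is the time of the next visit to the root. By (5), $2\beta/N-\gamma\ge1/N$. Iterating $N$ times at the root shows that its value is $1$ at every step up to $2H_0$. Both claims follow. ∎

### C.3 Proof of Lemma 7

Descend the tree, always choosing a least-visited tree pair. A pair on this path with $A^\ell$ draw pairs at or below it has fewer than $2\omega A^\ell N$ visits. By (2), it has $N_z\le A^\ell N$. The terms $\beta/N_z$ on the path therefore sum to at least $b$.

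Let $x$ be the draw pair at the end of the path. If $x$ is unripe, Lemma 11 gives $V_1(s_1)=1$. We may thus assume that $N_x=N$.

**The value of the bet.** Mark $t$ of the $N$ samples in the batch of $x$. Let $y_1$ and $y_0$ be the averages of a vector $V$ over the marked and unmarked samples, and let $p=t/N$. Then
$$\mathbb V(\widehat P_x,V)\ge p(1-p)(y_1-y_0)^2,\qquad\sqrt{\alpha p(1-p)/N}=q\sqrt{1-p}\ge q-p\ge0.$$
Consequently,
$$\widehat P_xV+\sqrt{\alpha\mathbb V(\widehat P_x,V)/N}\ \ge\ qy_1+(1-q)y_0.\tag{11}$$

Suppose that the symbols of the marked samples have been written honestly to registers $1,\dots,t$. Consider the $LN$ clocks covered by Lemma 4(c). At these clocks, each marked symbol has value at least
$$v-4L^{-6}+0.99\,\theta/2\ge v+0.45\theta,$$
because an accident in an accepting gate pays $v$.

Suppose also that the hub has value at least $v+e$ at one of these clocks, where $0\le e\le4g$. By (9) and (11), the root has value $d+1$ steps earlier at least
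$$y=b+q(v+0.45\theta)+(1-q)(v+e).$$
The cap does not interfere, because $y\le v+8g<1$. One step before that, the hub has value at least
$$(1-\gamma)y\ \ge\ y-\gamma v-8g\gamma\ =\ v+e-qe+0.2\,\theta q-8g\gamma\ \ge\ v+e+\frac{\theta q}{20}.$$
The equality is (3). The last inequality uses $\gamma\le Lq$ and $e\le4g$.

Start from $e=0$ and iterate backward over $N$ loops. Since $N\theta q/20\ge4g$, the hub has value at least $v+4g$ at clock $\tau_0+1$.

**The value of the start.** Consider a process that draws from the batch of $x$ and uses the true auxiliary transitions. It writes its first $t$ symbols honestly to registers $1,\dots,t$, draws once more, and returns to the hub.

We have $V_h(\mathsf{root})\ge\widehat P_xV_{h+d}$, and optimism holds outside the tree. So $V_1(s_1)$ is at least the expected value with which this process stops.

Room accidents pay $0$ and have total probability at most $t/L^6$. Gate accidents pay $v$ and have total probability at most $2t(t+1)\kappa$. The $t$ written samples fail to be distinct members of the batch with probability at most $t^2/N$, and in that case the hub is still worth $v$. Therefore
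$$V_1(s_1)\ge v-t/L^6+0.9\cdot4g\ge v+2g.$$

**The safe action.** If $\pi^k$ takes the safe action, then $Y_1(s_1)=v+g$. Lemma 10 gives $4\Gamma\zeta_k\ge g-\theta^2/10\ge g/2$. Hence $\zeta_k\ge L^{-12}$. ∎

### C.4 Proof of Lemma 8

#### Case 1: some draw pair is unripe

Consider a draw counted by $M_k$, from a ripe pair $x$. Let $V$ be the value vector at the following step.

On the tree path leading to this draw, take the deepest node that lies above an unripe pair. Its value is $1$ by Lemma 11. The remaining pairs on the path have only ripe draw pairs at or below them. Since the policy is greedy,
$$1\le b+\widehat P_xV+\sqrt{\alpha\mathbb V(\widehat P_x,V)/N}.$$
All symbols have values in $[1-\gamma,1]$, so the last term is at most $\gamma\sqrt{L/N}\le\gamma\theta/2$. Also $b\le\gamma(1-\theta)$. Thus
$$\widehat P_x(1-V)\le\gamma(1-\theta/2).$$

Let $U$ be the set of symbols with $1-V(j)\le\gamma(1-\theta/4)$. Markov's inequality gives $\widehat P_x(U)\ge\theta/4$. By (G2), $|U|\ge\theta N/L$.

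Every symbol has expected yield at most $1-\gamma$. Indeed, a return yields at most $1-\gamma$, a write at most $1-\kappa\theta$, and a claim at most $1-\theta/2$. For $j\in U$, Lemma 10 therefore gives
$$\mathbb E\min\{1,Z'\}\ge\frac{\gamma\theta}{32\Gamma}.$$
The real symbol is uniform, and $\gamma N\ge1$. So the excursion after the draw satisfies, given the past,
$$\mathbb E\min\{1,Z'\}\ge\frac{\theta N}{LD}\cdot\frac{\gamma\theta}{32\Gamma}\ge\frac1{2560L^{14}D}.$$

Consider the counted draws made while the partial sum of $Z_k$ is below $1$. Over their excursions, the quantities $\min\{1,Z'\}$ sum to at most $2\min\{1,Z_k\}$. The expected number of these draws is thus at most $5120L^{14}D\zeta_k$. The other counted draws contribute at most $N\,\mathbb P(Z_k\ge1)\le N\zeta_k$. This proves the lemma in Case 1.

#### Case 2: all draw pairs are ripe

**The writing phase.** Follow the episode to the first symbol whose plan is not an honest write. By Lemma 4(c), this takes at most $t+1$ draws. If the episode enters a final state earlier, or if that plan is a valid claim, there are no further draws. Blunders will be handled by (10).

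Suppose that the plan is a return. Let $\sigma$ be the step at which the hub is reached, and let $J$ be the set of written symbols. The set $J$ lies among the first $t$ symbols of the episode, which are independent and uniform. By (G2), except on an event of probability at most $1/N$,
$$\widehat P_x(J)\le\frac t{64N}\quad\text{for every draw pair }x.\tag{12}$$
Condition on a history at step $\sigma$ that satisfies (12).

**A stopping rule.** Let $\sigma'$ be the first time at which one of the following occurs:

1. the learner reaches a symbol whose plan is not a return;
2. the sum of $1/N_z$ over auxiliary steps since $\sigma$ reaches $1$;
3. the learner reaches the hub after paying $N$ fees;
4. the episode ends.

Every symbol reached up to $\sigma'$ appears at a clock covered by Lemma 4(c). Its plan is therefore a return, a valid claim with $j\in J$, or a blunder.

Let $M$ be the number of fees paid in $[\sigma,\sigma')$. Let $\rho$ be the probability of stopping at a blunder, and put $\zeta=\mathbb E\min\{1,Z_k\}$. Both are conditional on the history. By (10), $\rho\le1280L^9\zeta$. We apply (8) on $[\sigma,\sigma']$ and bound its terms in turn.

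**The reward and the final value.** Their sum $X$ satisfies
$$X\le v-v\,\mathbf 1\{\text{fee accident}\}+\theta\,\mathbf 1\{\text{valid claim}\}+2\cdot\mathbf 1\{\text{blunder, rule 2 or rule 3}\}.$$
A fee accident has probability $\gamma\,\mathbb EM$. A valid claim has probability at most $(t/D)\,\mathbb EM$. Rule 3 has probability at most $(1-\gamma)^N\le\delta'$. Hence
$$\mathbb EX\le v-\Big(\gamma v-\frac{\theta t}D\Big)\mathbb EM+2(\rho+\zeta+\delta').$$

**The auxiliary steps.** Before $\sigma'$, the fee is the only auxiliary pair used that can have an accident. By (G1), the auxiliary terms $\Delta_h$ have expected sum at most
$$\frac{\theta^2\gamma}{10}\,\mathbb EM+2\Gamma\zeta.$$

**The tree steps.** Consider one pass through the tree, ending at the draw pair $x$. Let $V$ be the value vector when the symbol appears, and let $w\ge v$ be the value of the hub one step later.

Define $\xi(j)$ by the plan at symbol $j$. It is $1$ for a blunder, $\min\{1,\beta/N_{(j,1)}\}$ for a return, and $0$ for a valid claim. Then
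$$0\le V(j)-w\le\theta\,\mathbf 1\{j\in J\}+\xi(j).$$
In particular $P_xV\ge w$. Since $0\le\xi\le1$,
$$\sqrt{\mathbb V(\widehat P_x,V)}\le\theta\sqrt{\widehat P_x(J)}+\sqrt{\widehat P_x\xi}.$$
The terms $\Delta_h$ of this pass therefore sum to at most
$$b+\theta\widehat P_x(J)+\theta\sqrt{\frac{\alpha\widehat P_x(J)}N}+\widehat P_x\xi+\sqrt{\frac{\alpha\widehat P_x\xi}N}.\tag{13}$$

By (12) and (5), the two terms involving $J$ sum to at most $\theta q(1/640+1/8)\le0.13\theta q$. By AM-GM and $Nq\ge10$, the last term is at most $0.01\theta q+3L^4\widehat P_x\xi$. By (G2), $\widehat P_x\xi\le LR\,P_x\xi$. So (13) is at most
$$b+0.14\,\theta q+4L^5R\,P_x\xi.$$

There are at most $M$ passes. The sum of $P_x\xi$ over them has the same expectation as the sum of $\xi$ over the symbols actually drawn. At most one of those symbols is a blunder. Each return is executed and counts toward rule 2. So this expectation is at most $\rho+2L\zeta$.

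**Conclusion.** Insert these bounds in (8), and use $V_\sigma(\mathsf{hub})\ge v$. This gives
$$\Big(\gamma v-b-0.14\,\theta q-\frac{\theta t}D-\frac{\theta^2\gamma}{10}\Big)\mathbb EM\le2\delta'+L^{15}R\,\zeta.$$
By (3), $\gamma v-b=\theta q/4$. The last two terms in parentheses are each at most $0.005\theta q$. The coefficient of $\mathbb EM$ is thus at least $0.1\theta q\ge1/(L^3N)$, and
$$\mathbb EM\le1+L^{18}D\,\zeta.$$

Set $M=0$ when this phase is not reached or (12) fails. Then $M_k\le t+1+M$, unless (12) fails, a blunder occurs by step $H_0$, or $Z_k\ge1$. In those cases $M_k\le N$. Taking expectations and using (10),
$$\mathbb E_kM_k\le t+3+L^{18}D\zeta_k+1281L^9N\zeta_k\le t+3+L^{20}D\zeta_k.\qquad∎$$

## Appendix D. Proof of Theorem 2

Apply (7) to each $V_{h+1}^\star$, and Bernstein's inequality to each $V_{h+1}^\star$ and each coordinate of $P_z$. With probability $1-O(1/K)$, the following hold for all batches, steps and states:
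$$(P_z-\widehat P_z)V_{h+1}^\star\le\sqrt{\frac{8\iota\mathbb V(\widehat P_z,V_{h+1}^\star)}{N_z}}+\frac{10\iota}{N_z},$$
$$(\widehat P_z-P_z)V_{h+1}^\star\lesssim\sqrt{\frac{\iota\mathbb V(P_z,V_{h+1}^\star)}{N_z}}+\frac\iota{N_z},\qquad|\widehat P_z(s)-P_z(s)|\lesssim\sqrt{\frac{\iota P_z(s)}{N_z}}+\frac\iota{N_z}.$$
The failure event contributes $O(1)$ to the expected regret. Consider an episode whose current batches satisfy these bounds.

**Optimism.** The function
$$V\mapsto\widehat P_zV+\max\Big\{\frac{20}3\sqrt{\frac{\iota\mathbb V(\widehat P_z,V)}{N_z}},\ \frac{400\,\iota}{9N_z}\Big\}$$
is nondecreasing on $[0,1]^S$, as shown in the proof of the optimism lemma of [1]. It is at most $F_z(V)$. At $V_{h+1}^\star$ it is at least $P_zV_{h+1}^\star$. Backward induction gives $W_h:=V_h-V_h^\star\in[0,1]^S$.

**One step.** For every $U\in[0,1]^S$, the coordinate bounds and Cauchy–Schwarz give
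$$|(\widehat P_z-P_z)U|\lesssim\sqrt{\frac{S\iota\mathbb V(P_z,U)}{N_z}}+\frac{S\iota}{N_z},\qquad\mathbb V(\widehat P_z,U)\le2\mathbb V(P_z,U)+O\Big(\frac{S\iota}{N_z}\Big).$$
Split $V_{h+1}=V_{h+1}^\star+W_{h+1}$ and apply AM-GM. For any $\mu>0$,
$$\Delta_h\le\mu\mathbb V(P_{z_h},V_{h+1}^\star)+\tfrac14\mathbb V(P_{z_h},W_{h+1})+O\Big(\frac{L(\mu^{-1}+S)}{N_{z_h}}\Big).$$
This also holds, trivially, for unvisited pairs.

**One episode.** Let $Z=\sum_h1/N_{z_h}$, now over all pairs, and $\zeta=\mathbb E_k\min\{1,Z\}$. Let $\sigma$ be the first time the partial sum reaches $1$, or $H+1$ if it never does. Put $B=\mathbb E_k\sum_{h<\sigma}\max\{\Delta_h,0\}$.

We have $V_h^\star(s_h)\ge P_{z_h}V_{h+1}^\star$ and $W_h(s_h)\le\Delta_h+P_{z_h}W_{h+1}$. Telescoping the squares gives
$$\mathbb E_k\sum_{h<\sigma}\mathbb V(P_{z_h},V_{h+1}^\star)\le3,\qquad\mathbb E_k\sum_{h<\sigma}\mathbb V(P_{z_h},W_{h+1})\le\zeta+2B.$$
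Hence $B\lesssim\mu+L(\mu^{-1}+S)\zeta$. By optimism and (8), the expected regret of the episode is at most $B+\zeta$.

Summing with Lemma 9 bounds the expected regret by $O\big(\mu K+L^2SA(\mu^{-1}+S)\big)$. Take $\mu=L\sqrt{SA/K}$ and multiply by $H$. ∎
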